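# HALLUCINATE ONLY WHEN STUCK: AN ELEMENTARY ANALYSIS OF ENERGY EFFICIENT ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsplittable routing of $k$ demands in an undirected network where an edge $e$ with load $x>0$ costs $c_e(\sigma+x^\alpha)$ and an unused edge costs nothing. The parameter $\sigma$ and the constant $\alpha>1$ are common to all edges. Antoniadis, Im, Krishnaswamy, Moseley, Nagarajan, Pruhs and Stein obtained a randomized $O(\log^\alpha k)$-approximation using cut sparsification, the multicommodity flow-cut gap and randomized rounding. We give a short proof of this bound that needs none of these tools. The algorithm is a deterministic greedy rule started from a Steiner forest. Its analysis rests on Hölder's inequality, a packing of balls, and the existence of short cycles in graphs of average degree at least four.

The same facts yield a deterministic $O(\log^\alpha k)$-competitive online algorithm, improving the earlier randomized ratio of $\tilde O(\log^{3\alpha+1}k)$. They also give a deterministic proof of the known online bicriteria bound for uniform capacitated network design.

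**Key words.** network design, energy efficiency, greedy spanners, approximation algorithms, online algorithms

**AMS subject classifications.** 68W25, 68W27

## 1. Introduction.

A network can save energy by switching links off or by running them slowly. The first option calls for concentrating traffic and the second for spreading it out. This paper shows that a greedy rule is enough to balance the two.

**The Energy-Efficient Routing Problem (EERP).** We are given an undirected multigraph $G=(V,E)$ with multipliers $c_e\ge0$, a parameter $\sigma\ge0$, and $k$ requests $(s_i,t_i,d_i)$ with demands $d_i\ge1$. A solution selects one $s_i$–$t_i$ path $P_i$ per request, which puts load $\ell_e=\sum_{i:e\in P_i}d_i$ on edge $e$. Its cost is $\sum_e c_ef(\ell_e)$, where

$$f(0)=0,\qquad f(x)=\sigma+x^\alpha\quad\text{for }x>0 .$$

In the online version, each path must be fixed before the next request is revealed. Throughout, $\alpha>1$ is fixed and hidden constants depend only on $\alpha$.

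### 1.1. Our Results.

Our main contribution is a new proof of the offline theorem of Antoniadis et al. [5, Theorem 1.1]. It also removes the randomization.

**THEOREM 1.1.** *For every fixed $\alpha>1$, EERP has a deterministic polynomial-time $O(\log^\alpha k)$-approximation algorithm.*

The whole proof is in Sections 2 and 3. The only result it quotes is the 2-approximation for Steiner forest.

The remaining sections prove the other two main theorems of [5], with no quoted network design result. For online EERP, the ratio obtained there was $O(\log^{3\alpha+1}k\,(\log\log k)^{2\alpha})$, using randomization.

**THEOREM 1.2.** *For every fixed $\alpha>1$, EERP has a deterministic polynomial-time $O(\log^\alpha k)$-competitive online algorithm. The algorithm need not know $k$.*

In *uniform capacitated network design* (CapND), each of the $m$ edges has a cost and the same capacity. One seeks a cheapest edge set that carries all demands simultaneously as a splittable flow. We use the online model of [5]: purchases are irrevocable, flows may be recomputed, and each vertex pair is requested at most once.

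**THEOREM 1.3.** *On feasible instances in this model, a deterministic online algorithm for CapND pays $O(\log m)$ times the optimum and exceeds capacities by a factor of at most $O(\log^2m)$.*

### 1.2. Our Techniques.

The two terms of $f$ are equal at load $\sigma^{1/\alpha}$. The algorithm of [5] buys a Steiner forest and lets a random sample of the requests *hallucinate* demands of this size. The difficulty is to show that the forest and the hallucinated paths can carry everyone else. That proof bounds all cuts using Karger's sampling theorem [15], obtains a fractional flow from the flow-cut gap [18], and rounds it using Rosenthal's moment inequality. Its online version needs a new flow-cut theorem for flows with priorities.

We keep the forest and the hallucination, but change who hallucinates. Edges get lengths that grow with the bandwidth reserved on them. A request hallucinates only if the edges already switched on contain no path within an $O(\log k)$ factor of its shortest path. Each request thus receives its path immediately, and there is no routability statement to prove.

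It remains to bound the total length of the hallucinated paths. If lengths were fixed, these paths would be the edges of a greedy spanner, which is sparse because it has no short cycles. Our key observation is that growing lengths do little harm. The paths that grow by a large constant factor account for only a small fraction of the final potential. The spanner argument applies to all the other paths, once we measure them in the *final* lengths.

### 1.3. Related Work.

EERP originates in [4], and the first polylogarithmic approximation is due to Andrews, Antonakopoulos and Zhang [3]. We know of no simplification of [5] for this problem. Later work treats costs on vertices [16], and nonuniform cost functions with ratios that grow linearly in $\sigma^{1/\alpha}$ [11, 17, 20].

Our ingredients are known. Lemma 2.1 adapts the potential argument of Awerbuch et al. [8] for greedy load balancing, whose routing version is the waterfilling algorithm (see [5, 13]). It is also known that $\tau$-approximate greedy choices lose a factor $O(\tau^\alpha)$ for pure power costs [17, 20].

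The greedy spanner and its girth analysis are due to Althöfer et al. [2]. Counting edges one distance scale at a time appears in [10], and for online orders in [7, 9]. Mansour and Peleg [19] applied spanners to buy-at-bulk design with one cable type. Gupta, Ravi, Talwar and Umboh [14] did so online, and their net-based spanner is the closest antecedent of Section 4. These spanner constructions work with fixed lengths. What we add is the handling of lengths that respond to the algorithm's own decisions, which lets the spanner and waterfilling arguments be combined.

## 2. Preliminaries.

Logarithms are to base two, and we take $k,m\ge2$ in asymptotic bounds. Ceilings and maxima of vectors are coordinatewise. For edge weights $w$ we write $w(F)=\sum_{e\in F}w_e$. Arithmetic operations, including powers, count as single steps.

**Normalization.** Let $q=\max\{1,\sigma^{1/\alpha}\}$. For $x\ge1$ we have

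$$\max\{q,x\}^\alpha\le f(x)\le2\max\{q,x\}^\alpha,\qquad \max\{q,x\}\le q\lceil x/q\rceil\le2\max\{q,x\}.$$

Divide all demands by $q$, so that they may now be smaller than one. At the loss of a factor $2^{\alpha+1}$, the goal is to minimize $\Phi(\lceil\ell\rceil)$, where

$$\Phi(x)=\sum_ec_ex_e^\alpha .$$

Contract the edges with $c_e=0$, ignore requests with $s_i=t_i$, and scale so that all $c_e\ge1$. Fix an optimal solution of the normalized problem, with paths $P_i^*$, loads $\ell^*$ and value $\mathsf{Opt}=\Phi(\lceil\ell^*\rceil)$.

**Reservations and prices.** Both of our EERP algorithms maintain a vector $x\ge0$ of reserved bandwidth. When request $i$ is considered, the edges get lengths

$$w^i_e=c_e\max\{x_e,\lceil d_i\rceil\}^{\alpha-1}\ \ge 1. \tag{2.1}$$

Let $D_i$ be the $w^i$-distance from $s_i$ to $t_i$ in $G$. The algorithm then raises each $x_e$ by some amount $h^i_e\in[0,2\lceil d_i\rceil]$. The *total price* of the run is $\Pi=\sum_{i,e}h^i_ew^i_e$.

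For the analysis, let $x^0$ and $X$ be the initial and final values of $x$, and define

$$y=\max\{x^0,\lceil\ell^*\rceil\},\qquad U=\max\{X,y\},\qquad W_e=c_eU_e^{\alpha-1},\qquad S=\sum_ey_eW_e .$$

Thus $y$ is a benchmark solution, $W$ plays the role of the final lengths, and $S$ is the price of the benchmark at those lengths. Fix the constant $K=2\alpha\,3^{\alpha-1}$.

**LEMMA 2.1.** (a) $\sum_id_iD_i\le S$.

(b) *If $\Pi\le\Phi(U)/K+AS$ for some $A\ge0$, then $\Phi(X)\le(KA+4)^\alpha\,\Phi(y)$.*

*Proof.* For $e\in P_i^*$ we have $\lceil d_i\rceil\le y_e$, and so $w^i_e\le W_e$. Hence $\sum_id_iD_i\le\sum_id_iW(P_i^*)=\sum_e\ell^*_eW_e\le S$, proving (a).

For (b), note that $x_e+h^i_e\le3\max\{x_e,\lceil d_i\rceil\}$. By convexity, request $i$ raises $c_ex_e^\alpha$ by at most $\alpha h^i_ec_e(x_e+h^i_e)^{\alpha-1}\le\frac K2h^i_ew^i_e$. Thus $\Phi(X)\le\Phi(x^0)+\frac K2\Pi$. Since $\Phi(x^0)\le\Phi(y)\le S$,

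$$\Phi(U)\le\Phi(y)+\Phi(X)\le2S+\tfrac12\Phi(U)+\tfrac12KAS .$$

Rearranging and applying Hölder's inequality,

$$\Phi(U)\le(KA+4)\,S\le(KA+4)\,\Phi(y)^{1/\alpha}\,\Phi(U)^{1-1/\alpha}.$$

Therefore $\Phi(X)\le\Phi(U)\le(KA+4)^\alpha\Phi(y)$. ∎

**Three counting facts.** The following facts are standard, and we include their proofs. A *scale* is one of the numbers $1,2,4,\dots$. Loops and pairs of parallel edges count as cycles.

**LEMMA 2.2 (Short cycles).** *A multigraph with $n\ge1$ vertices and at least $2n$ edges has a cycle with at most $2\log(2n)$ edges.*

*Proof.* We may assume the graph is simple. Deleting a vertex of degree at most two preserves the hypothesis, so some nonempty subgraph has minimum degree at least three. From any of its vertices there are more than $n$ non-backtracking walks of length $\lceil\log n\rceil$. Two of them end at the same vertex, and their union contains a cycle. ∎

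**LEMMA 2.3 (Packing).** *Let $F$ be a graph with edge lengths $W$, and let $Z$ be a set of vertices at pairwise distance at least $r>0$ in $F$. If each vertex of $Z$ is connected in $F$ to a vertex at distance at least $r$, then $|Z|\le2W(F)/r$.*

*Proof.* View the edges as line segments. The open balls of radius $r/2$ around the vertices of $Z$ are disjoint, and each contains length at least $r/2$. ∎

**LEMMA 2.4 (Summing scales).** *Suppose each of at most $N$ objects has a scale, and for every $r$ at most $M/r$ of them have scale $r$. Then their scales sum to at most $M\log(4N)$.*

*Proof.* No scale exceeds $M$. The objects of scale at most $M/N$ contribute at most $M$ in total. There are at most $\log N+1$ other scales, and each contributes at most $M$. ∎

## 3. Offline Algorithm for EERP.

We use the following result [1, 12]. Given an undirected graph with nonnegative edge costs and a list of vertex pairs, one can deterministically find, in polynomial time, a forest that connects every pair and costs at most twice the minimum.

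Let $L=(4K+4)\log(4k)$. Call an edge *active* if $x_e>0$.

**Offline Algorithm.**

1. Compute such a forest $T$ for the costs $c$ and the pairs $(s_i,t_i)$. Set $x_e=1$ on $T$ and $x_e=0$ elsewhere.
2. For $i=1,\dots,k$, using the lengths (2.1):
   - **Reuse.** If some $s_i$–$t_i$ path of active edges has length at most $LD_i$, take it as $P_i$ and add $d_i$ to $x$ along it.
   - **Hallucinate.** Otherwise, take a shortest $s_i$–$t_i$ path in $G$ as $P_i$ and add $\lceil d_i\rceil$ to $x$ along it.

### 3.1. Analysis.

Let $H$ be the set of requests that hallucinate and have $d_i\le1$. Each of them pays the price $D_i$. Every other request pays at most $Ld_iD_i$, since $\lceil d_i\rceil\le2d_i$ when $d_i>1$. By Lemma 2.1(a),

$$\Pi\le LS+\sum_{i\in H}D_i. \tag{3.1}$$

Call a request $i\in H$ *stale* if $W(P_i)\ge KD_i$, and *fresh* otherwise. We bound the two kinds separately.

**LEMMA 3.1.** *The stale requests satisfy $\sum D_i\le\Phi(U)/K$.*

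*Proof.* Each $i\in H$ adds one to $x$ along $P_i$. Hence $\sum_{i\in H}W(P_i)\le\sum_eX_eW_e\le\Phi(U)$. ∎

**LEMMA 3.2.** *The fresh requests satisfy $\sum D_i\le8\log(4k)\,W(T)$.*

*Proof.* Active edges always have $x_e\ge1$. So for every $i\in H$,

$$w^i_e\le W_e\quad\text{for all edges } e \text{ that are active when } i \text{ is considered.} \tag{3.2}$$

These include the edges of $T$ and of all earlier paths.

Fix a scale $r$, and let $H_r$ be the set of fresh requests with $r\le D_i<2r$. By Lemma 2.4, it suffices to show that $|H_r|\le4W(T)/r$.

Measure distances in $T$ using $W$. Among the endpoints of the requests in $H_r$, choose a maximal set $Z$ with pairwise distances at least $r$. By (3.2), the path in $T$ between the two endpoints of any $i\in H_r$ has length at least $D_i\ge r$. Lemma 2.3 therefore gives $|Z|\le2W(T)/r$.

By maximality, we can assign each endpoint to a vertex of $Z$ at distance less than $r$. This turns $H_r$ into the edge set of a multigraph on $Z$. Suppose that $|H_r|>2|Z|$. Since $|Z|\le2k$, Lemma 2.2 gives a cycle of $g\le2\log(4k)$ requests. Let $i$ be the last of them to be considered.

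Going around the rest of the cycle yields an $s_i$–$t_i$ walk in $G$ that consists of

- $g-1$ earlier paths $P_j$, each with $W(P_j)<KD_j<2Kr$, and
- $g$ connecting paths in $T$, each of $W$-length less than $2r$.

All its edges were active when $i$ was considered. By (3.2), its $w^i$-length is at most $g(2K+2)r\le LD_i$. So request $i$ would not have hallucinated, a contradiction. Hence $|H_r|\le2|Z|\le4W(T)/r$. ∎

*Proof of Theorem 1.1.* Since $y_e\ge1$ on $T$, we have $W(T)\le S$. Thus (3.1) and the two lemmas give

$$\Pi\le\Phi(U)/K+O(\log k)\,S,$$

and Lemma 2.1(b) yields $\Phi(X)=O(\log^\alpha k)\,\Phi(y)$.

The edges used by the optimum connect every pair and have total multiplier at most $\mathsf{Opt}$. Hence $\Phi(y)\le c(T)+\mathsf{Opt}\le3\,\mathsf{Opt}$. Finally, every edge used by the algorithm has $X_e\ge\max\{1,\ell_e\}$, so $\lceil\ell\rceil\le2X$. The algorithm's cost is therefore at most $2^\alpha\Phi(X)=O(\log^\alpha k)\,\mathsf{Opt}$. ∎

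## 4. Laying Cables under Changing Lengths.

The offline algorithm uses the future only through $T$ and $k$. To dispense with both, we build the sets $Z$ explicitly and treat each hallucinated path as a cable of bounded capacity.

In this section, requests with $0<d_i\le1$ arrive online. Each comes with *arbitrary* edge lengths $w^i\ge1$, and $D_i$ is again the $w^i$-distance from $s_i$ to $t_i$.

For every scale $r$ we maintain a vertex set $Z_r$ and a collection of *$r$-cables*, both initially empty. A cable is a walk in $G$, which we also regard as a single edge between its ends. Its *price* is its length at the time it is laid. Its *traffic* is the total demand sent along all or part of it. A cable is *open* while its traffic is below one, and *full* afterwards.

**Cable Procedure for request $i$.** All distances refer to $w^i$.

1. Let $R$ be the largest scale with $R\le D_i$. For each $v\in\{s_i,t_i\}$ and each scale $r\le R$, choose $p_r(v)\in Z_r$ at distance less than $r$ from $v$, first adding $v$ to $Z_r$ if there is no such vertex.
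2. For each $v\in\{s_i,t_i\}$, set $u=p_R(s_i)$ and do the following for $r=R,R/2,\dots,1$.
   - **Reuse.** If a possibly empty path of at most $2\log(2i)$ open $r$-cables joins $u$ to $p_r(v)$, send $d_i$ along it and set $u=p_r(v)$.
   - **Hallucinate.** Otherwise, lay an $r$-cable that follows shortest paths from $u$ to $v$ and on to $p_r(v)$. Send $d_i$ along it as far as $v$, and skip the remaining scales for $v$.
3. Since $p_1(v)=v$, Step 2 produces walks from $p_R(s_i)$ to both $s_i$ and $t_i$. Let $P_i$ be an $s_i$–$t_i$ path in their union.

Each request lays at most two cables. No cable's traffic exceeds two, so the load of an edge is at most twice the number of cables containing it.

**LEMMA 4.1.** *Let $F\subseteq E$ connect every pair $(s_i,t_i)$, and suppose $W_e\ge w^i_e$ for all $e\in F$ and all $i$. After at most $k$ requests, the total price of the cables is at most*

$$48\log(8k)\Big(W(F)+\sum_id_iD_i\Big).$$

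*Proof.* When Step 2 reaches scale $r$, either $u=p_{2r}(v)$, or $r=R$ and $u=p_R(s_i)$. In both cases $u$ is within distance $3r$ of $v$. So every $r$-cable has price at most $4r$ and has both ends in $Z_r\cup Z_{2r}$. It remains to sum the scales of the cables, which we classify by their final state.

*Full cables.* For each of its two endpoints and each scale $r\le R$, request $i$ uses at most $2\log(2k)$ of the $r$-cables. These scales sum to less than $2D_i$. Hence the sum of scale times traffic over all cables is at most $8\log(2k)\sum_id_iD_i$. Full cables have traffic at least one, so this also bounds the sum of their scales.

*Open cables.* When request $i$ adds $v$ to $Z_r$, its other endpoint and all earlier members of $Z_r$ are at $w^i$-distance at least $r$ from $v$. Distances in $F$ under $W$ are no smaller. By Lemma 2.3, the final size $n$ of $Z_r\cup Z_{2r}$ is at most $3W(F)/r$.

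Suppose more than $4n$ of the $r$-cables remain open. The first $n$ requests laid at most $2n$ of them. By Lemma 2.2, the others contain a cycle of at most $2\log(2n)$ cables. The last cable of this cycle was laid by a request $i>n$, at a moment when the rest of the cycle was present and open. The request would then have reused the rest of the cycle, a contradiction.

So at most $12W(F)/r$ of the $r$-cables remain open. There are at most $2k$ cables in all, so by Lemma 2.4 the scales of the open cables sum to at most $12\log(8k)\,W(F)$. Adding the two bounds and multiplying by four proves the lemma. ∎

## 5. Online Algorithm.

Let $x_e$ be the number of cables containing $e$, so that $x^0=0$. When request $i$ arrives, compute the lengths (2.1).

1. If $d_i\le1$, route it by the cable procedure.
2. If $d_i>1$, route it on a shortest path, and lay $\lceil d_i\rceil$ cables along that path for its private use.

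*Proof of Theorem 1.2.* In either case $x_e$ rises by at most $2\lceil d_i\rceil$, so the notation of Section 2 and Lemma 2.1 apply.

Let $F$ be the set of edges used by the optimum. On $F$ we have $y_e\ge1$. Hence $W(F)\le S$, and $w^i\le W$ on $F$ whenever $d_i\le1$. Lemma 4.1 therefore bounds the total price paid by these requests. Every other request pays $\lceil d_i\rceil D_i\le2d_iD_i$. By Lemma 2.1(a),

$$\Pi\le48\log(8k)\Big(W(F)+\sum_id_iD_i\Big)\le96\log(8k)\,S .$$

Here $\Phi(y)=\mathsf{Opt}$, so Lemma 2.1(b) gives $\Phi(X)=O(\log^\alpha k)\,\mathsf{Opt}$. Since $X$ is integral and $\ell\le2X$, we have $\lceil\ell\rceil\le2X$, and the theorem follows. ∎

## 6. Multicommodity Capacitated Network Design.

We now run the cable procedure with exponential lengths, in the manner of [6]. The optimal cost is guessed by doubling, as in [5].

*Proof of Theorem 1.3.* Scale the common capacity to one, ignore trivial requests, and split each request into $\lceil d_i\rceil$ equal pieces. There are at most $m^2$ requests, and feasibility bounds their total demand by $m$. So there are at most $2m^2$ pieces, which we treat as the requests.

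Let $F$ be an optimal edge set. It carries all demands with load at most one per edge. Thus $\sum_id_iD_i\le W(F)$ whenever $W$ dominates all the lengths $w^i$. By Lemma 4.1, the total price of the cables is then at most $A\,W(F)$, where $A=96\log(16m^2)$.

*A fixed guess.* Given $B>0$, put $\hat c_e=1+mc_e/B$ and $\theta=1+\frac1{4A}$. Run the cable procedure with lengths $\hat c_e\theta^{x_e}$, where $x_e$ counts the cables containing $e$ when the request arrives. Let

$$\Psi=\sum_e\hat c_e(\theta^{x_e}-1).$$

For $h\in\{0,1,2\}$ we have $\theta^h-1\le h/(2A)$. So $\Psi$ is at most $1/(2A)$ times the total price. Taking $W$ to be the current lengths gives

$$\Psi\le\tfrac12W(F)\le\tfrac12\big(\Psi+\hat c(F)\big).$$

Hence $\Psi\le\hat c(F)\le2m$ whenever $B\ge c(F)$.

For any $B$, the inequality $\Psi\le2m$ has two consequences. First, $\theta^{x_e}\le2m+1$, so every load is at most $2x_e=O(\log^2m)$. Second, each edge with $x_e\ge1$ contributes at least $mc_e/(4AB)$ to $\Psi$, so these edges cost at most $8AB$ in total.

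*Doubling.* Buy the edges of cost zero, and buy nothing else as long as they support the demands (a linear programming test). Once they do not, set $B$ to the least positive edge cost, which is then at most $c(F)$.

From that point on, after each arrival, run the procedure on all requests so far. Double $B$ and rerun until $\Psi\le2m$, and then buy the edges with $x_e\ge1$. Runs with the same $B$ extend one another, so all purchases made with that guess cost at most $8AB$. Since $B$ never exceeds $2c(F)$, the total cost is at most $32A\,c(F)=O(\log m)\,c(F)$. ∎

## 7. Conclusion.

The $O(\log^\alpha k)$ bound for energy efficient routing follows from a greedy spanner argument carried out in the lengths of the waterfilling algorithm. It holds deterministically, both offline and online. The exponent $\alpha$ on the logarithm arises only in the Hölder step of Lemma 2.1. We have not resolved the question raised in [5] of whether a ratio $g(\alpha)\log k$ is achievable.

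## REFERENCES

[1] A. Agrawal, P. Klein, and R. Ravi, *When trees collide: An approximation algorithm for the generalized Steiner problem on networks*, SIAM J. Comput., 24 (1995), pp. 440–456.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, *On sparse spanners of weighted graphs*, Discrete Comput. Geom., 9 (1993), pp. 81–100.

[3] M. Andrews, S. Antonakopoulos, and L. Zhang, *Minimum-cost network design with (dis)economies of scale*, SIAM J. Comput., 45 (2016), pp. 49–66.

[4] M. Andrews, A. Fernández, L. Zhang, and W. Zhao, *Routing for energy minimization in the speed scaling model*, in INFOCOM, 2010, pp. 2435–2443.

[5] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, and C. Stein, *Hallucination helps: Energy efficient virtual circuit routing*, SIAM J. Comput., 49 (2020), pp. 37–66.

[6] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, *On-line routing of virtual circuits with applications to load balancing and machine scheduling*, J. ACM, 44 (1997), pp. 486–504.

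[7] B. Awerbuch, Y. Azar, and Y. Bartal, *On-line generalized Steiner problem*, Theoret. Comput. Sci., 324 (2004), pp. 313–324.

[8] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, *Load balancing in the $L_p$ norm*, in FOCS, 1995, pp. 383–391.

[9] S. Bhore, A. Filtser, H. Khodabandeh, and C. D. Tóth, *Online spanners in metric spaces*, arXiv:2202.09991, 2022.

[10] B. Chandra, G. Das, G. Narasimhan, and J. Soares, *New sparseness results on graph spanners*, Internat. J. Comput. Geom. Appl., 5 (1995), pp. 125–144.

[11] Y. Emek, S. Kutten, R. Lavi, and Y. Shi, *Approximating generalized network design under (dis)economies of scale with applications to energy efficiency*, J. ACM, 67 (2020), article 7.

[12] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput., 24 (1995), pp. 296–317.

[13] A. Gupta, R. Krishnaswamy, and K. Pruhs, *Online primal-dual for non-linear optimization with applications to speed scaling*, in WAOA, 2012, pp. 173–186.

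[14] A. Gupta, R. Ravi, K. Talwar, and S. W. Umboh, *LAST but not least: Online spanners for buy-at-bulk*, in SODA, 2017; arXiv:1611.00052.

[15] D. R. Karger, *Random sampling in cut, flow, and network design problems*, Math. Oper. Res., 24 (1999), pp. 383–413.

[16] R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein, *Cluster before you hallucinate: Node-capacitated network design and energy efficient routing*, SIAM J. Comput., 53 (2024), pp. 588–623.

[17] K. Li, Y. Li, and V. Nagarajan, *Tight analysis for online generalized network design with power functions*, arXiv:2611.30912, 2026.

[18] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995), pp. 215–245.

[19] Y. Mansour and D. Peleg, *An approximation algorithm for minimum-cost network design*, in DIMACS Workshop on Robust Communication Networks, 1998.

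[20] V. Nagarajan and L. Wang, *Online generalized network design under (dis)economies of scale*, Math. Oper. Res., 49 (2024), pp. 107–124.
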